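# Capture Time and Gromov Hyperbolicity in CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuer and an evader take turns moving at most unit distance, and the pursuer wins by landing exactly on the evader. Beveridge and Cai showed that about $D^2$ turns suffice in a compact CAT(0) space of diameter $D$. We ask which geometry makes the pursuit take this long. For a CAT(0) space of diameter $D\ge1$ and Gromov hyperbolicity constant $\delta$, we prove that the optimal capture time is $\Omega(D+\delta^2)$ and $O(D\min\{D,(\delta+2)\log(\delta+2)\})$. Both bounds are attained up to constants, including the logarithm. We also prove an exact dichotomy. The worst capture time among the balls of radius $R$ in a CAT(0) space is $O(R)$ as $R\to\infty$ if the space is hyperbolic, and equals $\lceil R^2\rceil$ for every $R$ if it is not. Finally, in a simply connected planar domain with piecewise analytic boundary and inradius $w$, the upper bound improves to $O(D(1+w))$.

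## 1 Introduction

Consider the following game on a geodesic metric space $X$. A pursuer picks a starting point, and then an evader picks his. In each turn the pursuer moves a distance at most $1$. If she lands on the evader, she has *captured* him. If not, he moves a distance at most $1$ and the next turn begins. Both players see everything. The *capture time* $\operatorname{capt}(X)$ is the least $n\ge 1$ such that the pursuer can force capture by turn $n$.

Beveridge and Cai [3] extended *lion's strategy* to CAT(0) spaces. Their argument captures the evader within $\lceil R^2\rceil$ turns in any ball of radius $R$. This has the right order for a Euclidean disk, but in a tree $\lceil R\rceil$ turns are enough. What is it about a CAT(0) space that makes capture slow?

We answer in terms of the hyperbolicity constant $\delta(X)$, which measures how far $X$ is from a tree (see Section 1.2). In the theorems below, all implied constants are absolute.

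**Theorem 1.1.** *There are constants $c,C>0$ such that every CAT(0) space $X$ of finite diameter $D\ge1$, with $\delta=\delta(X)$, satisfies*
$$c\,(D+\delta^2)\ \le\ \operatorname{capt}(X)\ \le\ C\,D\min\{D,\ (\delta+2)\log(\delta+2)\}.$$
*Both bounds are sharp. Whenever $2\le h\le D$, there are two compact CAT(0) spaces of diameter $\Theta(D)$ and hyperbolicity constant $\Theta(h)$ whose capture times are $\Theta(D+h^2)$ and $\Theta(D\min\{D,h\log h\})$, respectively.*

The lower bound needs only one fat triangle. It assumes no smoothness, no bound on dimension and no flat subset. The logarithm in the upper bound shows that capture can take $\Omega(D^2)$ turns even when $\delta=O(D/\log D)$.

For a possibly unbounded space, let $T_X(R)=\sup_{x\in X}\operatorname{capt}(B(x,R))$, where the game is confined to the closed ball $B(x,R)$. Here there is no intermediate behavior.

**Theorem 1.2.** *Let $X$ be a CAT(0) space and let $\delta=\delta(X)$.*

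*(a) If $\delta<\infty$, then $T_X(R)=O\big(R\,(\delta+2)\log(\delta+2)\big)$ for $R\ge1$.*

*(b) If $\delta=\infty$, then $T_X(R)=\lceil R^2\rceil$ for every $R>0$.*

So suppose that, for a single radius, the pursuer can beat the guarantee of lion's strategy by a single turn in every ball. Then $X$ is hyperbolic, and she can capture in linear time at all large radii. The CAT(0) hypothesis matters: the plane with the maximum norm is not hyperbolic, yet the pursuer wins in its balls in linear time by matching the two coordinates separately.

In the simply connected planar domains of [3], the logarithm disappears. The *inradius* of a domain is the largest radius of a Euclidean disk contained in it.

**Theorem 1.3.** *Let $\Omega\subset\mathbb E^2$ be a compact, simply connected domain with piecewise analytic boundary, equipped with its shortest-path metric. If $\Omega$ has diameter $D\ge1$ and inradius $w$, then $\operatorname{capt}(\Omega)\le 12D(40w+1)$. Rectangles show that the order $D(1+w)$ cannot be improved.*

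### 1.1 Related Work

The game is a turn-based version of Rado's lion and man problem [13]. Lion's strategy was analyzed by Sgall [16] in the Euclidean setting, by Isler, Kannan and Khanna [10] in polygons, and by Beveridge and Cai [3] in CAT(0) spaces. To our knowledge, the quadratic bound of [3] has remained the best general upper bound for exact capture, and the trivial bound $D/2$ the only general lower bound. Casini and Garulli [8], and Casini, Criscuoli and Garulli [7], speed up lion's strategy in convex planar regions by updating its center. We also move the center, with a different rule and analysis.

Approximate capture by simple pursuit is studied in [1], with quantitative estimates in [5, 11]. López-Acedo, Nicolae and Piątek [14] determine when simple pursuit succeeds in a convex subset of a hyperbolic CAT(0) space. The closest analog of Theorem 1.2 is due to Chalopin, Chepoi, Papasoglu and Pecatte [9], who characterize hyperbolicity of graphs by the ability of one cop to catch a faster robber. In our setting the speeds are equal and the pursuer always wins, so hyperbolicity shows up in the length of the game.

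Our evader descends from Besicovitch's perpendicular escape [13]. He offers a chord and lets the pursuer's position select an endpoint. In Euclidean space this is Spencer's balancing game [17], which Kohn and Serfaty [12] connected to motion by curvature. The exponential potential in Section 3 is a standard tool for such games. The new step is a winding argument that keeps suitable chords available in an arbitrary CAT(0) space.

### 1.2 Preliminaries

Our reference for metric geometry is [6]. CAT(0) spaces are assumed complete, and $[x,y]$ denotes the unique geodesic from $x$ to $y$. The distance between two geodesics is a convex function of their parameter, and so is the distance from a geodesic to a fixed segment. Balls are convex, and radial projection onto a ball is $1$-Lipschitz [6, II.2]. If $m$ is the midpoint of $[a,b]$, then comparison with the plane gives, for every $p$,
$$\max\{d(p,a)^2,d(p,b)^2\}\ \ge\ d(p,m)^2+\tfrac14 d(a,b)^2. \tag{1}$$

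The *Gromov product* is $(x|y)_o=\frac12\big(d(o,x)+d(o,y)-d(x,y)\big)$. It is at most $d(o,[x,y])$, and it does not decrease as $y$ moves outward along a geodesic from $o$. We define $\delta(X)$ to be the least $\delta\in[0,\infty]$ such that
$$(x|z)_o\ \ge\ \min\{(x|y)_o,(y|z)_o\}-\delta \tag{2}$$
for all $o,x,y,z$, and we call $X$ *hyperbolic* if $\delta(X)<\infty$.

Equivalently, of the three sums of distances obtained by pairing up four points, the two largest differ by at most $2\delta$. This form shows that $\delta$ of a one-point union is the maximum of $\delta$ over the parts. An inscribed square shows that a Euclidean disk of radius $s$ has $\delta=\Theta(s)$.

**Lemma 1.4.** *Suppose that for every triangle in a CAT(0) space $X$, some point lies within distance $r$ of all three sides. Then $(x|y)_o\ge d(o,[x,y])-3r$ for all $o,x,y$, and $\delta(X)\le5r$.*

*Proof.* Let $m$ be such a point for the triangle $oxy$. Add the inequalities $d(o,m)+d(m,x)\le d(o,x)+2r$ and $d(o,m)+d(m,y)\le d(o,y)+2r$. This gives $d(o,m)\le(x|y)_o+2r$, and the first claim follows.

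In a triangle $xyz$, some point of $[x,y]$ is within $2r$ of both other sides. By convexity, every point of $[x,y]$ is within $2r$ of one of them. Hence
$$\min\{(x|z)_o,(z|y)_o\}\le d(o,[x,y])+2r\le(x|y)_o+5r.\qquad\square$$

**Lemma 1.5.** *Let $A_1,A_2,A_3$ be consecutive paths forming a loop in a metric space, with no point common to all three. Put $f_j=d(\cdot,A_j)$, $\omega=e^{2\pi i/3}$ and $\Phi=\sum_j\omega^jf_j$. Then $\Phi$ is $2$-Lipschitz,*
$$|\Phi|\ \ge\ \tfrac{\sqrt3}{2}\big(\max_j f_j-\min_j f_j\big),$$
*and the image of the loop under $\Phi$ has winding number $\pm1$ about $0$.*

*Proof.* We have $|\sum_j t_j\omega^j|\le2$ for $t_j\in[-1,1]$, and $|\Phi|^2=\frac12\sum_{j<k}(f_j-f_k)^2$. These give the first two claims. Along $A_1$, the value $\Phi=\omega^2f_2+\omega^3f_3$ is nonzero and stays in the sector of angle $2\pi/3$ spanned by $\omega^2$ and $\omega^3$. It travels from one bounding ray to the other. The paths $A_2$ and $A_3$ cross the other two sectors in the same way. $\square$

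## 2 Lion's Strategy with a Moving Center

In lion's strategy with center $c$, the pursuer keeps to the geodesic from $c$ to the evader. The next lemma is Lemma 2.2 of [3]. We include the short proof.

**Lemma 2.1 (Lion's Move).** *In a CAT(0) space, let $p\in[c,e]$ and $d(e,e')\le1<d(p,e')$. Then some $p'\in[c,e']$ satisfies $d(p,p')\le1$ and $d(c,p')^2\ge d(c,p)^2+1$.*

*Proof.* Place the comparison triangle of $cee'$ with $\tilde c=0$ and $\tilde e$ on the positive horizontal axis, so that $\tilde p=(r,0)$ with $r=d(c,p)$. Since $|\tilde p-\tilde e'|>1\ge|\tilde e-\tilde e'|$, the point $\tilde e'=(x,y)$ has $x>r$ and $|y|\le1$. So the segment $\tilde c\tilde e'$ meets the vertical line through $\tilde p$ within distance $1$ of $\tilde p$, and afterwards reaches a point $\tilde p'$ with $|\tilde p-\tilde p'|=1$. Then $|\tilde p'|^2\ge r^2+1$. Let $p'$ be the corresponding point of $[c,e']$. $\square$

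A pursuer who starts at $c$ and has not captured after $t$ turns has $t\le d(c,p)^2<d(c,e)^2$. Therefore
$$\operatorname{capt}(B(c,R))\le\lceil R^2\rceil. \tag{3}$$

Her guaranteed progress slows as she gets farther from the center, so we periodically bring the center up behind her. The danger is that the evader circles the new center and leads her back. The hypothesis of the next lemma rules this out.

**Lemma 2.2.** *Let $X$ be a CAT(0) space of finite diameter $D\ge1$, let $\delta=\delta(X)$, and let $L\ge8\delta$ be a positive integer. Suppose that $(p_0|p_n)_c>2\delta$ whenever $1\le n\le4L^2$, $d(p_i,p_{i+1})\le1$ and $d(c,p_i)\ge L$ for all $i$. Then $\operatorname{capt}(X)\le12D\min\{D,L\}$.*

*Proof.* By (3) we may assume $L\le D$. The pursuer starts at any point $o=c_0$. In phase $j\ge 0$ she plays lion's strategy with center $c_j$ until she reaches a position $q_{j+1}$ with $d(c_j,q_{j+1})\ge2L$. This takes at most $4L^2$ turns. The next center $c_{j+1}$ is the point of $[c_j,q_{j+1}]$ at distance $L$ from $q_{j+1}$. She is already on the geodesic from $c_{j+1}$ to the evader, so the next phase can start at once. Note that $d(c_j,c_{j+1})\ge L$.

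We claim that for $j\ge1$,
$$(o|q_j)_{c_j}\le\delta\qquad\text{and}\qquad d(o,c_j)\ge jL/2 .$$
This holds for $j=1$, because $c_1\in[o,q_1]$. Assume it for $j$, and suppose that phase $j$ is completed. The hypothesis applies to the pursuer's positions during this phase, so $(q_j|q_{j+1})_{c_j}>2\delta$. By (2),
$$\min\{(o|q_{j+1})_{c_j},\ (q_{j+1}|q_j)_{c_j}\}\le (o|q_j)_{c_j}+\delta\le2\delta .$$
Hence $(o|c_{j+1})_{c_j}\le(o|q_{j+1})_{c_j}\le2\delta$. It follows that
$$d(o,c_{j+1})\ge d(o,c_j)+L-4\delta\ge d(o,c_j)+L/2,$$
and that
$$(c_j|o)_{c_{j+1}}=d(c_j,c_{j+1})-(o|c_{j+1})_{c_j}\ge L-2\delta>\delta .$$
Since $(c_j|q_{j+1})_{c_{j+1}}=0$, inequality (2) now forces $(o|q_{j+1})_{c_{j+1}}\le\delta$. This proves the claim.

At most $2D/L$ phases are completed, so the game lasts at most $(2D/L+1)\cdot4L^2\le12DL$ turns. $\square$

**Corollary 2.3.** *The upper bound of Theorem 1.1 holds.*

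*Proof.* Put $\Delta=\delta+2$ and $L=\lceil20\Delta\log_2\Delta\rceil$. Then $L\le21\Delta^2$, so $\lceil\log_2(4L^2)\rceil\le16\log_2\Delta$. A chain as in Lemma 2.2 has $(p_i|p_{i+1})_c\ge L-\frac12$. Bisecting it repeatedly and applying (2) gives
$$(p_0|p_n)_c\ \ge\ L-\tfrac12-\delta\lceil\log_2n\rceil\ \ge\ 4\Delta-\tfrac12\ >\ 2\delta.\qquad\square$$

## 3 Chords and Evasion

Throughout this section $X$ is CAT(0). For $K\subset X$, let $K'$ be the set of midpoints of pairs $a,b\in K$ with $d(a,b)=2$, and let $K^{(n)}$ be the $n$th iterate of this operation. If $K$ is compact, so is $K'$. For a convex plane curve, this is Holditch's classical construction.

An *escape tree of depth $n$* is a family of points $x_\sigma$, indexed by the binary words of length at most $n$, such that for $|\sigma|<n$ we have $d(x_{\sigma0},x_{\sigma1})=2$ and $x_\sigma$ is the midpoint of $x_{\sigma0}$ and $x_{\sigma1}$. The roots of such trees are exactly the points of $X^{(n)}$.

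In $\mathbb E^2$, we can choose the chord at $x_\sigma$ perpendicular to the vector $x_\sigma$. The resulting *Besicovitch tree* with root $x$ satisfies $|x_\sigma|^2=|x|^2+|\sigma|$.

**Lemma 3.1.** *If $X^{(n)}\ne\emptyset$, then $\operatorname{capt}(X)\ge n$.*

*Proof.* We may assume $n\ge2$. Applying (1) twice gives a point of $X^{(n-2)}$ at distance at least $\sqrt2$ from the pursuer's starting point. The evader starts there and survives turn $1$. Whenever he is uncaptured at a point of $X^{(k)}$ with $k\ge1$, inequality (1) lets him step to a point of $X^{(k-1)}$ at distance more than $1$ from the pursuer. So he survives $n-1$ turns. $\square$

We will iterate $K\mapsto K'$ starting from a fat triangle. Each iteration may move points by $1$, but the total displacement from the triangle grows only like $\sqrt n$.

**Lemma 3.2.** *If $K$ is the union of the three sides of a triangle, then every point of $K^{(n)}$ is within $\frac32\sqrt n$ of $K$.*

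*Proof.* Let $f_1,f_2,f_3$ be the distances to the sides. Fix $\lambda>0$ and put $g=\sum_je^{-\lambda f_j}$. Let $m$ be the midpoint of $a$ and $b$, where $d(a,b)=2$. Since $f_j$ is convex and $|f_j(a)-f_j(b)|\le2$,
$$e^{-\lambda f_j(m)}\ \ge\ e^{-\lambda(f_j(a)+f_j(b))/2}\ \ge\ \frac{e^{-\lambda f_j(a)}+e^{-\lambda f_j(b)}}{2\cosh\lambda}.$$
We have $g\ge1$ on $K$. Summing over $j$ and inducting gives $g\ge(\cosh\lambda)^{-n}\ge e^{-n\lambda^2/2}$ on $K^{(n)}$. Hence $\min_jf_j\le(\ln3)/\lambda+n\lambda/2$ on this set. Optimizing $\lambda$ gives the bound $\sqrt{2n\ln3}\le\frac32\sqrt n$. $\square$

It remains to show that the iterates are nonempty. They need not be curves, so we work with a discrete form of winding. Fix a $2$-Lipschitz map $\Phi:X\to\mathbb C$. An *$\eta$-loop* is a finite cyclic sequence of points with consecutive distances at most $\eta$. Its *degree* is the winding number about $0$ of the closed polygon through its $\Phi$-images, when that polygon avoids $0$. A set *winds* if it contains an $\eta$-loop of nonzero degree for every $\eta>0$.

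**Lemma 3.3 (Winding Lemma).** *If $K$ is compact and winds, and $|\Phi|\ge10$ on $K$, then $K'$ winds.*

*Proof.* If $a,b\in K$ and $d(a,b)\le3$, then the angle between $\Phi(a)$ and $\Phi(b)$ is at most $\arcsin(6/10)<\pi/4$.

Let $\eta\le1/3$. Take an $\eta$-loop in $K$ of degree $q\ne0$, written as an $N$-periodic sequence $(a_i)$. Choose arguments $u_i$ of $\Phi(a_i)$ with $|u_{i+1}-u_i|<\pi/4$, so that $u_{i+N}=u_i+2\pi q$.

Consider the cylindrical square grid with vertices $(i,k)\in(\mathbb Z/N)\times\{0,\dots,N\}$. Define
$$\rho(i,k)=d(a_i,a_{i+k}),\qquad v(i,k)=u_{i+k}-u_i .$$
Between two corners of a square, $\rho$ changes by at most $3\eta$ and $v$ changes by less than $3\pi/4$. Call a vertex *near* if $\rho\le2$ and $|v|<\pi/4$. Every vertex with $k\le1$ is near, and no vertex with $k=N$ is near.

Suppose a square has a near corner and a corner $y$ that is not near. Then $\rho(y)\le3$, so $v(y)$ is at distance less than $\pi/4$ from $2\pi\mathbb Z$. Also $|v(y)|<\pi$, and therefore $|v(y)|<\pi/4$. It follows that $\rho(y)>2$. So all corners of such a square satisfy $|\rho-2|\le3\eta$.

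Let $S$ be the sum of the coherently oriented squares whose corners are all near. Its boundary is the bottom circle minus an integral cycle $z$. Each edge of $z$ separates a square of $S$ from a square outside $S$, so its endpoints satisfy $|\rho-2|\le3\eta$. Since $z$ is homologous to the bottom circle, it contains a closed walk that goes around the cylinder $l\ne0$ times. The vertices of this walk give a cyclic sequence of pairs $(a_i,a_{i+k})$. Their first entries form an $\eta$-loop of degree $lq\ne0$.

By compactness, each pair in $K\times K$ whose distance is within $3\eta$ of $2$ is within $\varepsilon(\eta)$, in each entry, of a pair at distance exactly $2$, where $\varepsilon(\eta)\to0$ as $\eta\to0$. Replace each pair of our sequence by such an exact pair and take midpoints. By convexity, the result is an $(\eta+2\varepsilon(\eta))$-loop in $K'$.

For small $\eta$, each midpoint is within $2$ of the corresponding $a_i$, so their $\Phi$-images differ by at most $4$. The polygon through the points $\Phi(a_i)$ stays at distance at least $9$ from $0$. Hence the straight-line homotopy between the two polygons avoids $0$, and the new loop also has degree $lq$. $\square$

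**Corollary 3.4.** *If $X$ is bounded and $\delta=\delta(X)>60$, then $\operatorname{capt}(X)\ge\frac4{225}(\delta-60)^2$. Consequently, the lower bound of Theorem 1.1 holds.*

*Proof.* Let $12<r<\delta/5$. By Lemma 1.4, there is a triangle $K$ whose side distances satisfy $\max_jf_j>r$ everywhere on $X$. Take $\Phi$ from Lemma 1.5, so that $K$ winds. For $n\le\frac49(r-12)^2$, Lemmas 1.5 and 3.2 give
$$|\Phi|\ge\tfrac{\sqrt3}2\big(r-\tfrac32\sqrt n\big)\ge6\sqrt3>10\quad\text{on }K^{(n)}.$$
By Lemma 3.3 and induction, $K^{(n+1)}$ winds for all these $n$, so it is nonempty. Apply Lemma 3.1 and let $r\to\delta/5$.

Finally, a stationary evader shows that $\operatorname{capt}(X)\ge\max\{1,D/2\}$ in every case. Together these bounds give $\operatorname{capt}(X)=\Omega(D+\delta^2)$. $\square$

## 4 Extremal Spaces: Proof of Theorem 1.1

A flat disk of radius $s$ lets the evader use up $s^2$ turns. To attain the upper bound, we give him about $\log^2s$ such disks in succession, all within distance $O(s\log s)$ of one point. Wide negatively curved sectors between the disks keep them from combining into a fatter triangle.

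**Lemma 4.1.** *Let $s\ge404$ be an integer and let $s\le L\le\frac16s\ln s$. There is a compact CAT(0) space $Y$ of diameter at most $6L$, with $\delta(Y)=\Theta(s)$, that contains an escape tree of depth at least $L^2$.*

*Proof.* Let $H$ be the hyperbolic plane of curvature $-1/s^2$. Put $m=\lceil4s^{3/2}\rceil$ and $k=\lceil L^2/s^2\rceil$.

*Construction.* Start with a segment $[o,x_*]$ of length $L$, and call $x_*$ a *tip*. Write $|y|=d(o,y)$. A tip $x$ is replaced by new tips in one of two ways.

- **Room.** Take a solid right circular cone in $\mathbb E^3$ with height $|x|$ and base radius $s$. Glue its axis to $[o,x]$, with the apex at $o$. The base contains a Besicovitch tree of depth $s^2$ rooted at its center $x$. The leaves lie on the rim, and they become tips.
- **Fin.** Take a filled isosceles triangle in $H$ with altitude $|x|$ and base of length $2$. Glue its altitude to $[o,x]$, with the apex at $o$. The two ends of the base become tips.

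In one *round*, we attach a room at every tip, and then $m$ times in succession attach a fin at every tip. Let $Y$ be the result of $k$ rounds.

Gluing CAT($\kappa$) spaces along isometric compact convex subsets gives a CAT($\kappa$) space, in which the pieces embed isometrically [6, II.11.1]. So $Y$ is a compact CAT(0) space. By construction, $x_*$ is the root of an escape tree of depth $k(s^2+m)\ge L^2$.

*Size.* A room increases the distance $r\ge L$ from $o$ to the tips by $\sqrt{r^2+s^2}-r\le s^2/(2L)$. A fin changes $r$ to $r'$, where $\cosh(r'/s)=\cosh(r/s)\cosh(1/s)$. Taking logarithms and using $r\ge s$ gives $(r'-r)\tanh(1)/s\le1/(2s^2)$, so $r'-r\le1/s$. Since $k\le2L^2/s^2$ and $m\le5s^{3/2}$, every $y\in Y$ satisfies
$$|y|\ \le\ L+\frac{ks^2}{2L}+\frac{km}{s}\ \le\ 2L+\frac{10\ln s}{6\sqrt s}\,L\ \le\ 3L .$$

Thus $r/s\le\frac12\ln s$ for every fin. The angle $\alpha$ at $o$ between its altitude and a leg satisfies
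$$\tan\alpha=\frac{\tanh(1/s)}{\sinh(r/s)}\ \ge\ \frac{1/(2s)}{\sqrt s/2}=s^{-3/2}.$$
Therefore $\alpha\ge\frac\pi4s^{-3/2}\ge\pi/m$.

*Hyperbolicity.* The base of a room shows that $\delta(Y)=\Omega(s)$. For the upper bound, form a space $Z$ by the same gluings, with each room collapsed to a segment by the map $y\mapsto|y|$. Let $\varphi:Y\to Z$ be the induced map. The space $Z$ is glued from segments and convex subsets of $H$, so it is CAT($-1/s^2$). Hence $\delta(Z)=O(s)$, by [6, III.H.1.2 and III.H.1.22] and scaling. It now suffices to prove that
$$d_Z(\varphi y,\varphi y')\ \le\ d_Y(y,y')\ \le\ d_Z(\varphi y,\varphi y')+4s. \tag{4}$$

The pieces form a rooted tree, in which each piece is glued to its parent along a segment issuing from $o$. Let $P_0,\dots,P_l$ be the path in this tree from a piece containing $y$ to a piece containing $y'$. By the definition of the glued metric and induction,
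$$d_Y(y,y')=\min\sum_{i=0}^{l}d_{P_i}(z_i,z_{i+1}).$$
Here $z_0=y$, $z_{l+1}=y'$, and each other $z_i$ ranges over the segment along which $P_{i-1}$ and $P_i$ are glued. The same formula gives $d_Z(\varphi y,\varphi y')$ when each room term is replaced by $\big||z_i|-|z_{i+1}|\big|$.

Two points of a room at equal distance from $o$ are at most $2s$ apart. So the replacement lowers each room term by an amount between $0$ and $2s$. This proves the left inequality in (4), and it proves the right one when the path contains at most two rooms.

If the path contains three or more rooms, then one of them is an ancestor of another. The path therefore passes through $m$ consecutive fins, crossing each between its altitude and a leg. Let $z_a,\dots,z_{a+m}$ be the crossing points in a minimizer for $d_Z$. Lay the corresponding half-fins side by side around $o$ in $H$. Their angles add up to at least $\pi$, so the broken geodesic through the crossing points either visits $o$ or meets the ray opposite to $z_a$. In both cases its length is at least $|z_a|+|z_{a+m}|$.

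The earlier terms of the sum total at least $|y|-|z_a|$, and the later terms total at least $|y'|-|z_{a+m}|$. Thus $d_Z(\varphi y,\varphi y')\ge|y|+|y'|\ge d_Y(y,y')$, which completes the proof of (4). $\square$

**Proof of Theorem 1.1.** The inequalities are Corollaries 2.3 and 3.4. It remains to give the two examples for $2\le h\le D$.

For the first, attach a segment of length $D$ to the center $c$ of a Euclidean disk of radius $h$. This space has diameter $\Theta(D)$ and hyperbolicity constant $\Theta(h)$. The pursuer starts at $c$. If the evader is on the segment, she walks toward him at full speed. Otherwise she plays lion's strategy with center $c$. In both cases she stays between him and $c$, so he is caught if he passes through $c$. She wins within $\max\{\lceil D\rceil,\lceil h^2\rceil\}$ turns, which matches the lower bound.

If $h<404$, the same space serves as the second example. Otherwise, take $Y$ from Lemma 4.1 with $s=\lfloor h\rfloor$ and $L=\min\{D,\frac16s\ln s\}$. At each leaf of its escape tree, attach a new copy of $Y$ by the root $x_*$. Continue until there are $\lceil D/L\rceil$ generations of copies, and finally attach a segment of length $D$ at one point.

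The result is a compact CAT(0) space of diameter $\Theta(D)$. It is built from one-point unions, so its hyperbolicity constant is $\delta(Y)=\Theta(h)$. The escape trees concatenate to one of depth at least $DL$. By Lemma 3.1, the capture time is $\Omega(D\min\{D,h\log h\})$, which matches the upper bound. $\square$

## 5 Nearly Flat Configurations: Proof of Theorem 1.2

The next lemma is a form of the flat plane theorem [6, III.H.1.5] without properness or a group action. It follows from standard tools, and we claim no novelty for it.

We use the following divergence criterion [6, III.H.1.26]. A geodesic space is hyperbolic if there are a constant $b$ and a superlinear function $E$ with this property: whenever unit-speed geodesics $\beta,\gamma$ from a point $o$ satisfy $d(\beta(t),\gamma(t))>b$, every path from $\beta(t+r)$ to $\gamma(t+r)$ that avoids the open ball of radius $t+r$ about $o$ has length at least $E(r)$.

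**Lemma 5.1.** *Let $X$ be a CAT(0) space with $\delta(X)=\infty$. For every finite $F\subset\mathbb E^2$ and every $\eta>0$, some map $F\to X$ changes all distances by at most $\eta$.*

*Proof.* Fix $w>\operatorname{diam}F$. We claim that for all $M>0$ and $0<\varepsilon<w$, there are unit-speed geodesics $\beta,\gamma$ from a common point, and a time $t\ge M$, such that
$$d(\beta(t),\gamma(t))=w\qquad\text{and}\qquad d(\beta(t-M),\gamma(t-M))>w-\varepsilon. \tag{5}$$

Suppose this fails for some $M$ and $\varepsilon$, and put $\theta=1-\varepsilon/w$. Consider a path of length $\ell$ that avoids the open ball of radius $t\ge M+w$ about a point $o$. Project it radially to the sphere of radius $t$. Mark its endpoints, and mark successive intermediate points at distance exactly $w$ from their predecessors, leaving a last gap of at most $w$.

Project the marked points to the sphere of radius $t-M$ and join them by geodesics. The new path has length at most $\theta\ell+w$, and it avoids the open ball of radius $t-M-w$. After $j$ repetitions, the length is at most $\theta^j\ell+w^2/\varepsilon$, and the endpoints are radial projections of the original ones. The divergence criterion therefore holds with $b=w^2/\varepsilon+1$ and $E(r)=\theta^{-\lfloor r/(M+w)\rfloor}$. This contradicts $\delta(X)=\infty$ and proves the claim.

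For large $n$, apply (5) with $M=2n$ and $\varepsilon=1/n$, and shift the parameters so that time $t-n$ becomes $0$. Call the resulting geodesics $\beta_n,\gamma_n$. By convexity, $w-1/n\le d(\beta_n(u),\gamma_n(u))\le w$ for $|u|\le n$. Since they start at a common point, also $d(\beta_n(u),\gamma_n(v))\ge|u-v|$.

An ultralimit of the pointed spaces $(X,\beta_n(0))$ is CAT(0) [6, II.3.10]. It contains geodesic lines $\beta,\gamma$ with $d(\beta(u),\gamma(u))=w$ and $d(\beta(u),\gamma(v))\ge|u-v|$. By the flat strip theorem [6, II.2.13], these lines bound a Euclidean strip, say with $\beta(u)=(u,0)$ and $\gamma(u)=(u+a,w')$. The inequality forces $a=0$, so $w'=w$.

Thus $F$ embeds isometrically in the ultralimit. Represent its points by sequences in $X$. For a suitable $n$, the $n$th terms give the required map. $\square$

**Proof of Theorem 1.2.** A ball of radius $R$ is a CAT(0) space with diameter at most $2R$ and hyperbolicity constant at most $\delta(X)$. So (a) follows from Theorem 1.1.

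For (b), put $n=\lceil R^2\rceil-1$. By (3), it is enough to find a ball of radius $R$ in which the evader survives $n$ turns. We may assume $n\ge1$. Choose $\rho\in(1,2)$ with $\rho^2+n-1<R^2$. Let $F$ consist of the origin and two Besicovitch trees of depth $n-1$, rooted at $(\pm\rho,0)$. All of $F$ lies in the open disk of radius $R$. Put $\varepsilon_1=(\rho-1)/2$ and $\varepsilon_{t+1}=\varepsilon_t^2/5$.

Apply Lemma 5.1 to $(1-\eta)F$ with error $\eta$. For small $\eta$, the image lies in the ball of radius $R$ about the image of the origin, and the two roots are at least $2+2\varepsilon_1$ apart. The images $y_\sigma$ of the points of either tree satisfy
$$d(y_\sigma,y_{\sigma i})\le1\quad(i=0,1),\qquad d(y_{\sigma0},y_{\sigma1})\ge2-3\eta .$$
By (1), the point $y_\sigma$ is within $\sqrt{3\eta}$ of the midpoint of $y_{\sigma0}$ and $y_{\sigma1}$.

The evader starts at the root farther from the pursuer. After her first move, they are at least $\varepsilon_1$ apart. Suppose that after her move in turn $t<n$, she is at $p$ and he is at $y_\sigma$, where $|\sigma|=t-1$ and $d(p,y_\sigma)\ge\varepsilon_t$. If $\eta$ was chosen small enough in terms of $\varepsilon_n$, then (1) gives
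$$\max_i d(p,y_{\sigma i})^2\ \ge\ \big(\varepsilon_t-\sqrt{3\eta}\big)^2+1-3\eta\ \ge\ 1+\tfrac12\varepsilon_t^2\ \ge\ (1+\varepsilon_{t+1})^2 .$$
He steps to the maximizing point, and after her next move they are at least $\varepsilon_{t+1}$ apart. By induction he survives $n$ turns. $\square$

## 6 Planar Domains: Proof of Theorem 1.3

The domain $\Omega$ is CAT(0) in its shortest-path metric [4]. We show that it has a bottleneck property, in the sense of Manning [15], at the scale of its inradius $w$.

**Lemma 6.1.** *If three consecutive paths form a loop in $\Omega$, then some closed Euclidean disk in $\Omega$, possibly a single point, meets all three.*

*Proof.* We may assume that the paths have no common point. Define $f_j$ and $\Phi$ on all of $\mathbb E^2$ as in Lemma 1.5, using Euclidean distance. The closed set $\Phi^{-1}(0)$ misses the loop. If the loop had winding number zero about every point of this set, it would be null-homologous in the complement of the set. Its image under $\Phi$ would then have winding number zero, contrary to Lemma 1.5.

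So the loop has nonzero winding number about a point $y$ with $f_1(y)=f_2(y)=f_3(y)$. The open disk with center $y$ and this radius misses the loop, so the loop has nonzero winding number about each of its points. Since the loop contracts in $\Omega$, the disk lies in $\Omega$. Its closure meets all three paths. $\square$

**Proof of Theorem 1.3.** Applied to the sides of a triangle, Lemma 6.1 shows that Lemma 1.4 holds with $r=w$. In particular, $\delta(\Omega)\le5w$.

Next, let $\gamma$ be a path from $q$ to $q'$, and let $x\in[q,q']$. Some disk in $\Omega$ meets $[q,x]$, $[x,q']$ and $\gamma$. The disk is convex and geodesics are unique, so it contains $x$. Therefore $d(x,\gamma)\le2w$.

Put $L=\lfloor40w\rfloor+1\ge8\delta(\Omega)$. Given a chain as in Lemma 2.2, join its points by geodesics to form a path $\gamma$, so that $d(c,\gamma)\ge L-\frac12\ge L/2$. Then
$$(p_0|p_n)_c\ \ge\ d(c,[p_0,p_n])-3w\ \ge\ L/2-5w\ >\ 2\delta(\Omega).$$
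Lemma 2.2 gives $\operatorname{capt}(\Omega)\le12D(40w+1)$.

For sharpness, the bound $D/2$ handles $w\le1$. For $1\le w\le D$, consider the rectangle $|x|\le D+w$, $|y|\le\pi w/2$, which has diameter $\Theta(D)$ and inradius $\Theta(w)$. We use Angenent's ovals [2],
$$O_A=\{(x,y):\ |y|<\pi w/2,\ \ \cosh(x/w)\le A\cos(y/w)\}.$$
Let $\mu=\cosh(1/w)/\cos(1/w)\le e^{2/w^2}$ and $G(x,y)=\cosh(x/w)-\mu A\cos(y/w)$. Given $z=(x,y)\in O_A$, the intermediate value theorem provides a unit vector $v$ with $G(z+v)=G(z-v)$. Averaging shows that this common value is
$$\cosh\tfrac xw\cosh\tfrac{v_1}w-\mu A\cos\tfrac yw\cos\tfrac{v_2}w\ \le\ \cosh\tfrac1w\,\Big(\cosh\tfrac xw-A\cos\tfrac yw\Big)\ \le\ 0 .$$
In particular $\cos((y\pm v_2)/w)>0$, which forces $|y\pm v_2|<\pi w/2$. So $z\pm v\in O_{\mu A}$.

Starting from the origin, which lies in $O_1$, we obtain an escape tree of depth $n$ in $O_{\mu^n}$. On this set, $|x|\le w\ln(2\mu^n)\le w+2n/w$. The tree fits in the rectangle for $n=\lfloor Dw/2\rfloor$, and Lemma 3.1 gives a capture time of $\Omega(Dw)$. $\square$

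## 7 Conclusion

We have found, up to absolute constants, the smallest and largest capture times of a CAT(0) space with given diameter and hyperbolicity constant. We have also shown that the guarantee of lion's strategy is optimal at every radius precisely in the non-hyperbolic CAT(0) spaces.

Two questions remain open. First, the spaces of Lemma 4.1 are three-dimensional, while planar domains need no logarithm. Is the capture time $O(D(1+\delta))$ in every two-dimensional CAT(0) space? Second, Theorem 1.2 suggests a version for teams. In a proper CAT(0) space with cocompact isometry group, can $k$ pursuers capture in time $O(R)$ in balls of radius $R$ exactly when the space contains no flat of dimension $k+1$?

## References

[1] S. Alexander, R. Bishop and R. Ghrist, Total curvature and simple pursuit on domains of curvature bounded above, *Geom. Dedicata* 149 (2010).

[2] S. Angenent, Shrinking doughnuts, in *Nonlinear Diffusion Equations and Their Equilibrium States 3*, Birkhäuser, 1992.

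[3] A. Beveridge and Y. Cai, Two-dimensional pursuit-evasion in a compact domain with piecewise analytic boundary, arXiv:1505.00297.

[4] R. Bishop, The intrinsic geometry of a Jordan domain, *Int. Electron. J. Geom.* 1 (2008).

[5] M. Bramson, K. Burdzy and W. Kendall, Shy couplings, CAT(0) spaces, and the lion and man, *Ann. Probab.* 41 (2013).

[6] M. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.

[7] M. Casini, M. Criscuoli and A. Garulli, A discrete-time pursuit-evasion game in convex polygonal environments, *Systems Control Lett.* (2019).

[8] M. Casini and A. Garulli, An improved lion strategy for the lion and man problem, arXiv:1703.06737.

[9] J. Chalopin, V. Chepoi, P. Papasoglu and T. Pecatte, Cop and robber game and hyperbolicity, *SIAM J. Discrete Math.* 28 (2014).

[10] V. Isler, S. Kannan and S. Khanna, Randomized pursuit-evasion in a polygonal environment, *IEEE Trans. Robotics* 21 (2005).

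[11] U. Kohlenbach, G. López-Acedo and A. Nicolae, A uniform betweenness property in metric spaces and its role in the quantitative analysis of the "Lion-Man" game, *Pacific J. Math.* 310 (2021).

[12] R. Kohn and S. Serfaty, A deterministic-control-based approach to motion by curvature, *Comm. Pure Appl. Math.* 59 (2006).

[13] J. E. Littlewood, *A Mathematician's Miscellany*, Methuen, 1953.

[14] G. López-Acedo, A. Nicolae and B. Piątek, Geodesic rays, the "Lion-Man" game, and the fixed point property, arXiv:1905.08334.

[15] J. F. Manning, Geometry of pseudocharacters, *Geom. Topol.* 9 (2005).

[16] J. Sgall, Solution of David Gale's lion and man problem, *Theoret. Comput. Sci.* 259 (2001).

[17] J. Spencer, Balancing games, *J. Combin. Theory Ser. B* 23 (1977).
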